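\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Quotas and Party Formation under Monopsonistic Lobbying}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Shum's (2025) model of monopsonistic lobbying, two politicians facing uniformly distributed benefactors locate at $\tfrac14$ and $\tfrac34$. We solve the model for $n$ politicians when a benefactor needs any $q\ge2$ of them. If the benefactor density is log-concave and the cost is continuous and strictly increasing, the pure equilibrium is unique up to relabeling, and politicians form parties whose number and sizes depend only on $n$ and $q$. With uniform benefactors, simple majority rule divides an even-sized legislature equally between $\tfrac14$ and $\tfrac34$, and every higher quota creates a party at $\tfrac12$. In the log-concave case, when the quota is at least a fixed fraction of $n$, all mixed equilibria approach the pure one as $n$ grows. For smooth costs with positive slope and densities bounded away from zero, the worst-case rate is exactly $n^{-1/2}$.
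\end{abstract}

\begin{highlights}
\item Monopsonistic lobbying is solved for any legislature size and any quota $q\ge2$.
\item Log-concave densities and continuous costs give a unique pure equilibrium.
\item With uniform benefactors, 60 votes out of 100 yield parties of 41, 18 and 41.
\item Under large quotas and log-concavity, mixed equilibria approach the pure one.
\end{highlights}

\begin{keyword}
Polarization \sep Lobbying \sep Monopsony \sep Supermajority \sep Party formation
\end{keyword}

\end{frontmatter}

\section{Introduction}

Competition for votes draws two candidates to the center \citep{Hotelling1929,Downs1957}. \citet{Shum2025} shows that competition for lobbying rents pushes them apart. In that model a benefactor pays two politicians the lowest common wage that secures the support of both. With uniformly distributed benefactors, the only pure equilibrium is $(\tfrac14,\tfrac34)$, for every strictly increasing cost of supporting a distant policy.

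Actual legislatures have many members, and a lobby rarely needs all of them. \citet{Shum2025} leaves open what happens with more than two politicians and a requirement short of unanimity. The question matters for interpreting the result. With two members, unanimity and majority rule coincide, so one cannot tell which of them produces polarization.

The closest earlier work concerns spatial price discrimination. If a benefactor needs exactly two supporters, the nearest politician earns the difference between the second-lowest cost and her own. This is the profit of a firm setting delivered prices in \citet{HurterLederer1985} and \citet{LedererHurter1986}, where locations that minimize total cost form an equilibrium; see \citet{Eleftheriou2016} for many firms. The cost minimization problem is that of optimal quantization, whose stationary point is unique for log-concave densities and convex costs \citep{Trushkin1982,Kieffer1983}. We claim no novelty for the pure equilibrium with a quota of two. Larger quotas lead to the sum of the costs of several nearest points. This objective appears in fault-tolerant facility location \citep{Hajiaghayi2016} and in the coverage problem of \citet{Jiang2017}, who study convergence to its critical points. We know of no earlier characterization of the equilibria of the location game with a quota above two.

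This note gives that characterization for $n$ politicians and any quota $2\le q\le n$. Write $n=m(q-1)+r$ with $0\le r<q-1$. For a log-concave benefactor density and a continuous, strictly increasing cost, Theorem~\ref{thm:pure} shows that the pure equilibrium is unique up to relabeling. It has $m$ parties of size $q-1-r$ and, if $r>0$, another $m+1$ parties of size $r$. With uniform benefactors the platforms are explicit and continuity of the cost is not needed, so the theorem of \citet{Shum2025} is the case $n=q=2$. The quarters profile turns out to come from majority rule. Under unanimity, all but two members sit at the median.

We then allow randomization. Mixed equilibria exist, but Theorem~\ref{thm:mixed} shows that all of them are close to the pure equilibrium in a large legislature, provided that the density is log-concave, the cost is continuous, and the quota is at least a fixed fraction of $n$. Under additional regularity we obtain the sharp rate. The idea that realized play in a large game is nearly an equilibrium is due to \citet{Kalai2004}; see also \citet{AzrieliShmaya2013}. Here we bound the distance between platforms, in a game where a single rival may set the wage. \citet{Frongillo2026} obtain rates for symmetric mixed equilibria in a different class of position games.

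\section{Model}

Politicians $i=1,\dots,n$ simultaneously choose platforms $x_i\in[0,1]$. Benefactors' ideologies have a density $f$ that is continuous on $[0,1]$, positive on $(0,1)$, and zero outside $[0,1]$. Supporting the policy of benefactor $b$ costs politician $i$ the amount $c(|x_i-b|)$. The function $c:[0,1]\to\mathbb R$ is strictly increasing and, unless stated otherwise, continuous.

Each benefactor needs $q$ supporters, where $2\le q\le n$. As in \citet{Shum2025}, she posts one wage for everyone and sets it as low as she can. If $d_1(b;x)\le\dots\le d_n(b;x)$ are the distances from $b$ to the platforms, the wage is
\begin{equation}
 w(b;x)=c\bigl(d_q(b;x)\bigr).
\end{equation}
A politician accepts when the wage covers her cost, so her payoff is
\begin{equation}
 U_i(x)=\int_0^1\bigl[w(b;x)-c(|x_i-b|)\bigr]^+f(b)\,db .
\end{equation}
An equilibrium is a Nash equilibrium of this platform game. A \emph{party} is the set of all politicians at an occupied platform. Throughout, we write
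\begin{equation}
 k=q-1,\qquad n=mk+r,\qquad m\ge 1,\quad 0\le r<k ,
\end{equation}
with $m$ and $r$ integers.

\section{Results}

\subsection{Benchmark}

Suppose that a planner chooses $p$ platforms and assigns each benefactor to the nearest one. The expected cost is
\[
 D(z)=\int_0^1\min_{j\le p}c(|z_j-b|)\,f(b)\,db .
\]
We call a minimizer $z^p=(z^p_1,\dots,z^p_p)$, listed in increasing order, a \emph{$p$-point optimum}.

If the wage were fixed at a level covering every cost, each politician would minimize her own expected cost and choose a one-point optimum. The quota would then be irrelevant. Under monopsony, the quota determines which optima are occupied.

\subsection{Payoff Intuition}

Rank the platforms as $y_1\le\dots\le y_n$. The $q$th nearest politician is paid exactly her cost, so only the $k$ nearest can earn a rent. The politician of rank $a$ is among them when $b$ lies between $(y_{a-k}+y_a)/2$ and $(y_a+y_{a+k})/2$. If one of these rivals does not exist, the interval extends to the end of the ideology space.

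Her marginal incentive therefore depends only on the rivals $k$ ranks away. The legislature separates into $k$ interleaved \emph{chains}
\[
 (y_s,\;y_{s+k},\;y_{s+2k},\dots),\qquad s=1,\dots,k,
\]
of which $r$ have $m+1$ members and $k-r$ have $m$ members. Each chain faces the planner's first-order conditions. Chains of equal length then settle on the same platforms, and parties appear without any agreement among their members. The proof must also deal with tied platforms and with deviations that change the ranking.

\subsection{Equilibrium}

\begin{theorem}\label{thm:pure}
Let $2\le q\le n$.
\begin{enumerate}
\item[(i)] For any optima $z^m$ and $z^{m+1}$, it is an equilibrium to place $k-r$ politicians at each point of $z^m$ and $r$ politicians at each point of $z^{m+1}$.
\item[(ii)] If $f$ is log-concave, this is the only pure equilibrium, up to relabeling. The two optima are unique and satisfy
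\[
 z^{m+1}_1<z^m_1<z^{m+1}_2<\dots<z^m_m<z^{m+1}_{m+1}.
\]
Hence there are exactly $m$ parties if $r=0$, and $2m+1$ otherwise.
\item[(iii)] If $f$ is uniform, then for every strictly increasing $c$, continuous or not, the unique pure equilibrium up to relabeling has
\begin{align*}
 k-r&\ \text{ politicians at each of }\ \tfrac{2j-1}{2m}, && j=1,\dots,m,\\
 r&\ \text{ politicians at each of }\ \tfrac{2j-1}{2m+2}, && j=1,\dots,m+1.
\end{align*}
\item[(iv)] Suppose that $f$ is log-concave and that each benefactor's quota is drawn from a distribution on $\{2,\dots,n\}$, independently of her ideology. Then there is still exactly one pure equilibrium, up to relabeling.
\end{enumerate}
\end{theorem}

\ref{app:pure} contains the proof. Table~\ref{tab:100} illustrates part (iii).

\begin{table}[ht]
\centering
\begin{tabular}{c|ccccc}
Quota $q$ & $1/6$ & $1/4$ & $1/2$ & $3/4$ & $5/6$\\ \hline
41 & 20 & 20 & 20 & 20 & 20\\
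51 & 0 & 50 & 0 & 50 & 0\\
60 & 0 & 41 & 18 & 41 & 0\\
67 & 0 & 34 & 32 & 34 & 0\\
100 & 0 & 1 & 98 & 1 & 0
\end{tabular}
\caption{Number of politicians at each platform when $n=100$ and benefactors are uniform. The entries hold for every strictly increasing cost.}
\label{tab:100}
\end{table}

With uniform benefactors and $q\ge n/2+1$, there are $n-q+1$ politicians at each of $\tfrac14$ and $\tfrac34$, and the other $2q-n-2$ are at $\tfrac12$. Each additional required vote moves one member from each wing to the center.

For uniform benefactors, polarization measured by the variance of platforms falls strictly over the whole range of quotas. A chain of length $p$ has mean $\tfrac12$, and its squared deviations sum to $(p-1/p)/12$. The variance is therefore
\[
 \frac1{12}\left[1-\frac1n\Bigl(\frac{k-r}{m}+\frac{r}{m+1}\Bigr)\right]
 =\frac1{12}\left[1-\frac kn\,\varphi\Bigl(\frac nk\Bigr)\right],
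\]
where $\varphi$ linearly interpolates $1/p$ between positive integers. Since $\varphi$ is positive and decreasing, the variance decreases strictly in $k$, from $(1-n^{-2})/12$ at $q=2$ to $1/(8n)$ at $q=n$.

Log-concavity is preserved when the ideology space is restricted to a subinterval, so part (ii) applies to every such restriction. No other smooth density has this uniqueness property.

\begin{proposition}\label{prop:necessary}
Fix any $2\le q\le n$. Suppose that $f$ is twice continuously differentiable on $(0,1)$ and is not log-concave. Then there are a closed interval $I\subset(0,1)$ and a continuous, strictly increasing cost for which the game on $I$, with $f$ conditioned on $I$, has two pure equilibria that are not relabelings of each other.
\end{proposition}

The proof is in \ref{app:props}.

\subsection{Mixed Strategies}

The pure equilibrium requires identical politicians to take different roles. They might instead randomize independently. Let $y^*$ be the ranked pure equilibrium and $Y$ the ranked profile of realized platforms. Their average distance is
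\[
 W=\frac1n\sum_{a=1}^n|Y_a-y^*_a| .
\]

\begin{theorem}\label{thm:mixed}
Let $f$ be log-concave and fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] There is a sequence $\varepsilon_n\to0$, depending only on $f$, $c$ and $\alpha$, such that every mixed equilibrium of every game with $q-1\ge\alpha n$ satisfies $\E W\le\varepsilon_n$.
\item[(ii)] If also $f>0$ on $[0,1]$, and $c$ is continuously differentiable on $[0,1]$ with $c'>0$ on $(0,1)$, one can take $\varepsilon_n=K/\sqrt n$ with $K=K(f,c,\alpha)$.
\item[(iii)] For even $n\ge16$ and $q=n/2+1$, there is a symmetric mixed equilibrium with $\E W\ge(z^2_2-z^2_1)/(16\sqrt n)$.
\end{enumerate}
\end{theorem}

\ref{app:mixed} contains the proof. Taking $\alpha=\tfrac13$ covers all majority and supermajority rules at once. Under these rules, the party platforms and seat shares of Theorem~\ref{thm:pure} approximately describe every Nash equilibrium of a large legislature, symmetric or not.

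\section{Discussion}

\citet{Shum2025} also asks what happens when politicians coordinate. We can answer this in two cases, proved in \ref{app:props}.

\begin{proposition}\label{prop:coord}
(i) At a pure equilibrium, no member of a group gains if the group moves to a common platform. (ii) Let $f$ be uniform, $c$ convex, $n$ even and $q=n/2+1$. The sum of all payoffs is maximized exactly when half of the politicians are at $0$ and half are at $1$.
\end{proposition}

Thus mergers and new parties do not pay, while a cartel of the whole legislature in the setting of (ii) doubles the distance between the two parties. We have not solved the cartel problem for general quotas. The chain argument also relies on a single policy dimension and equal voting weights, and we leave the removal of these assumptions open.

\appendix

\section{Proof of Theorem \ref{thm:pure}.}
\label{app:pure}

\begin{proof}
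Payoffs are unchanged if we add a constant to $c$ or replace it by its right-continuous version. We may therefore write $c(d)=\int_{(0,d]}dc(t)$. The measure $dc$ gives positive mass to every nondegenerate subinterval of $[0,1]$, and it has no atoms when $c$ is continuous. Let $\bar f=\max f$.

\emph{Step 1: A potential.}
Let $N(b,t)$ be the number of platforms in $(b-t,b+t)$, and let $N_{-i}(b,t)$ be the same count without politician $i$. Then $d_j(b;x)\ge t$ if and only if $N(b,t)<j$. It follows that
\begin{equation}\label{eq:U}
 U_i(x)=\int_{(0,1]}\int_{x_i-t}^{x_i+t}\one\{N_{-i}(b,t)<k\}\,f(b)\,db\,dc(t),
\end{equation}
and that the expected sum of the $k$ lowest costs is
\begin{align*}
 \Phi(x)&:=\int_0^1\sum_{j=1}^kc\bigl(d_j(b;x)\bigr)f(b)\,db\\
 &=\int_{(0,1]}\int_0^1\bigl[k-N(b,t)\bigr]^+f(b)\,db\,dc(t).
\end{align*}
Since
\[
 [k-N_{-i}]^+-[k-N]^+=\one\{|x_i-b|<t\}\,\one\{N_{-i}<k\},
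\]
the sum $\Phi+U_i$ does not depend on $x_i$. Thus $-\Phi$ is an exact potential \citep{MondererShapley1996}. This is the argument of \citet{LedererHurter1986}, applied to the marginal-contribution payoffs of a $k$-unit auction \citep{Vickrey1961}.

By \eqref{eq:U}, $U_i$ is Lipschitz in $x_i$ with constant $2\bar fc(1)$. Hence $\Phi$ is continuous and has a minimizer, and every minimizer is an equilibrium. This step does not use continuity of $c$.

The planner's cost $D$ is $\Phi$ with $(n,k)=(p,1)$. If we take \eqref{eq:U} as the definition of $U_i$, this step and Steps 3 and 4 also apply when $p=1$.

\emph{Step 2: Part (i).}
Let $y$ be any ranked profile. For each $b$, the sequence $|y_a-b|$ is first nonincreasing and then nondecreasing in $a$. So $k$ nearest politicians can be chosen with consecutive ranks, which gives one from each chain. Therefore $\Phi(y)$ is at least the sum of $D$ over the chains, and
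\[
 \Phi(y)\ge(k-r)D(z^m)+rD(z^{m+1}).
\]
The profile in (i) consists of $k-r$ copies of $z^m$ and $r$ copies of $z^{m+1}$. Choosing the member of each copy nearest to $b$ gives $k$ distinct politicians, so this profile satisfies the reverse inequality. It minimizes $\Phi$ and is an equilibrium.

\emph{Step 3: First-order conditions, allowing ties.}
For a ranked profile $y$, set $y_a=-1$ for $a\le0$ and $y_a=2$ for $a>n$. For $1\le a\le n$, define
\[
 R_a=\min\Bigl\{\frac{y_{a+k}-y_a}{2},\,1-y_a\Bigr\},\qquad
 L_a=\min\Bigl\{\frac{y_a-y_{a-k}}{2},\,y_a\Bigr\}.
\]
Each minimum equals its first entry if the rival in question exists, and its second entry otherwise.

Suppose that politician $i$ is at $x$, and that the ranks at $x$ are $h,\dots,j$. As $b$ decreases to $x+t$, the count $N_{-i}(b,t)$ tends to the number of rivals in $(x,x+2t]$. As $b$ decreases to $x-t$, it tends to the number in $(x-2t,x]$. For $t<1-x$, the first number is below $k$ exactly when $y_{j+k}>x+2t$. For $t\le x$, the second is below $k$ exactly when $y_{j-k}\le x-2t$. Dominated convergence in \eqref{eq:U} now gives the right derivative in $x_i$, and reflection gives the left derivative:
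\begin{equation}\label{eq:deriv}
\begin{aligned}
 \partial^+U_i&=\int_{(0,R_j)}f(x+t)\,dc(t)-\int_{(0,L_j]}f(x-t)\,dc(t),\\
 \partial^-U_i&=\int_{(0,R_h]}f(x+t)\,dc(t)-\int_{(0,L_h)}f(x-t)\,dc(t).
\end{aligned}
\end{equation}
At $x=0$ we have $L_j=0<R_j$, so $\partial^+U_i>0$ whatever the rivals do. Hence $0$ is never a best response, even to mixed strategies. The same holds for $1$.

Now let $c$ be continuous and define
\[
 G_a(y)=\int_0^{R_a}f(y_a+t)\,dc(t)-\int_0^{L_a}f(y_a-t)\,dc(t).
\]
Along the tied ranks $h\le a\le j$, $R_a$ is nondecreasing and $L_a$ is nonincreasing. Thus
\begin{equation}\label{eq:sandwich}
 \partial^-U_i=G_h\le G_a\le G_j=\partial^+U_i .
\end{equation}
Equilibrium requires $\partial^+U_i\le0\le\partial^-U_i$. So every ranked equilibrium is a zero of $G=(G_1,\dots,G_n)$.

\emph{Step 4: For log-concave $f$, $G$ has only one zero.}
We use a likelihood-ratio comparison of the kind applied to optimal partitions by \citet{MeaseNair2006}. Every zero lies in $(0,1)^n$, because $G_a>0$ for the highest rank at $0$ and $G_a<0$ for the lowest rank at $1$.

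Take ranked profiles $y,y'\in(0,1)^n$ and a rank $a$ with $y'_a>y_a$. Put $\theta=f(y'_a)/f(y_a)$. For $t\ge0$, log-concavity gives
\[
 f(y'_a+t)\le\theta f(y_a+t),\qquad f(y'_a-t)\ge\theta f(y_a-t).
\]
Hence
\begin{equation}\label{eq:compare}
 G_a(y')\le\theta\left[\int_0^{R_a(y')}f(y_a+t)\,dc(t)-\int_0^{L_a(y')}f(y_a-t)\,dc(t)\right].
\end{equation}

Suppose that $y\ne y'$. Exchanging them if necessary, we have $\max_a(y'_a-y_a)>0$. Let $a$ be the highest rank attaining this maximum. Then $R_a(y')<R_a(y)$ and $L_a(y')\ge L_a(y)$, whether or not the rivals of ranks $a\pm k$ exist. Since $f(y_a+t)>0$ for $0\le t<R_a(y)$, inequality \eqref{eq:compare} yields
\begin{equation}\label{eq:strict}
 G_a(y')<\theta\,G_a(y).
\end{equation}
So $y$ and $y'$ cannot both be zeros.

\emph{Step 5: Part (ii).}
Steps 2--4 show that the equilibrium is unique. Write $G^{(p)}$ for the map $G$ with $(n,k)=(p,1)$. By Steps 1, 3 and 4, the $p$-point optimum is unique and is the only zero of $G^{(p)}$. For general $(n,k)$, the coordinates of $G$ along a chain of length $p$ are $G^{(p)}$ evaluated at that chain. Every chain of length $p$ in the equilibrium therefore equals $z^p$.

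In particular, the equilibrium $y$ for $(n,k)=(2m+1,2)$ has $z^{m+1}$ in its odd ranks and $z^m$ in its even ranks. It remains to exclude ties in $y$.

If $y_a=y_{a+1}$, then $G_a=G_{a+1}$ and the monotonicity in Step 3 force $R_a=R_{a+1}$ and $L_a=L_{a+1}$. When $a+3\le n$, the first equality gives $y_{a+2}=y_{a+3}$. When $a+2=n$, it gives $(y_n-y_a)/2=1-y_a$, which is impossible. So the tie propagates to the right in steps of two until it reaches ranks $(n-1,n)$, and $a$ is even. In the same way it propagates to the left until it reaches ranks $(1,2)$, and $a$ is odd. This is a contradiction.

\emph{Step 6: Part (iii).}
Let $f$ be uniform, and allow $c$ to be discontinuous. An equilibrium exists by Step 1. In \eqref{eq:deriv}, $\partial^+U_i\le0$ implies $R_j\le L_j$, and $\partial^-U_i\ge0$ implies $R_h\ge L_h$. Since $R_a-L_a$ is nondecreasing along tied ranks, every equilibrium has $R_a=L_a$ for all $a$.

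Within a chain, the distance from $0$ to the first member, half of each gap, and the distance from the last member to $1$ are therefore all equal. A chain of length $p$ occupies $\frac1{2p},\frac3{2p},\dots,\frac{2p-1}{2p}$.

\emph{Step 7: Part (iv).}
With random quotas, $U_i$, $\Phi$ and $G$ are replaced by their averages over $k$. Steps 1 and 3 survive averaging, and so does the interiority of zeros. Inequality \eqref{eq:strict} also survives, because the rank $a$ and the factor $\theta$ do not depend on $k$. Hence an equilibrium exists and is unique up to relabeling.
\end{proof}

\section{Proof of Theorem \ref{thm:mixed}.}
\label{app:mixed}

\begin{proof}
Fix a mixed equilibrium $(\sigma_1,\dots,\sigma_n)$ and independent platforms $X_i\sim\sigma_i$. We show that $G(Y)$ is small on average, and then that this places $Y$ near $y^*$.

\emph{Step 1: Ranks are nearly predictable.}
Let $\nu=\sum_i\sigma_i$, and let $V_1,\dots,V_n$ be further independent variables, uniform on $(0,1)$. Define
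\[
 \xi_i=\nu\bigl([0,X_i)\bigr)+V_i\,\nu\bigl(\{X_i\}\bigr),\qquad
 Q(s)=\min\{x:\nu([0,x])\ge s\}
\]
for $0<s\le n$. Put $Q(s)=-1$ for $s\le0$ and $Q(s)=2$ for $s>n$.

If an index $I$ is drawn uniformly and independently, then $X_I$ has law $\nu/n$. The probability integral transform, randomized at atoms, shows that $\xi_I$ is uniform on $(0,n)$ and $X_I=Q(\xi_I)$ almost surely \citep{Ruschendorf2009}. Thus the $\xi_i$ are independent and atomless, $X_i=Q(\xi_i)$ almost surely, and $\sum_i\Pr(\xi_i\le s)=s$ for $s\in[0,n]$.

Order them as $\xi_{(1)}<\dots<\xi_{(n)}$, and put $\xi_{(a)}=a$ for every other integer $a$. With the conventions of \ref{app:pure}, for all integers $a$,
\[
 Y_a=Q(\xi_{(a)}),\qquad
 |\xi_{(a)}-a|\le\Delta:=\sup_{s\in[0,n]}\bigl|\#\{i:\xi_i\le s\}-s\bigr| .
\]
Let $\zeta_1,\dots,\zeta_n$ be independent random signs. Symmetrization with an independent copy of the $\xi_i$, followed by Doob's $L^2$ inequality, gives
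\begin{equation}\label{eq:Delta}
 \E\Delta\le2\,\E\sup_s\Bigl|\sum_i\zeta_i\one\{\xi_i\le s\}\Bigr|
 =2\,\E\max_{j\le n}|\zeta_1+\dots+\zeta_j|\le4\sqrt n .
\end{equation}

\emph{Step 2: The first-order condition holds in expectation.}
Let $\Gamma_i=G_a(Y)$, where $a$ is the rank of $\xi_i$. Almost surely $X_i$ is a best response, so it is interior. Because $U_i$ is uniformly Lipschitz in $x_i$, we may take one-sided derivatives under the expectation:
\[
 \E[\partial^+U_i\mid X_i,V_i]\le0\le\E[\partial^-U_i\mid X_i,V_i].
\]
By \eqref{eq:sandwich}, $\partial^-U_i\le\Gamma_i\le\partial^+U_i$. Hence
\begin{equation}\label{eq:cond}
 \E[\Gamma_i\mid X_i,V_i]=0 .
\end{equation}

\emph{Step 3: It nearly holds for realized platforms.}
The definition of $G$ has the form $G_a(y)=g(y_{a-k},y_a,y_{a+k})$, where $g(u,x,v)$ makes sense for all $u\le x\le v$ with $x\in[0,1]$. Let $\omega$ be a concave, nondecreasing modulus of continuity for $c$, chosen to be linear if $c$ is Lipschitz. Then
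\[
 |g(u,x,v)-g(u',x,v')|\le\bar f\,\bigl[\omega(|u-u'|)+\omega(|v-v'|)\bigr].
\]
Define
\[
 \bar\Gamma_i=g\bigl(Q(\xi_i-k),\,X_i,\,Q(\xi_i+k)\bigr).
\]
This is a function of $(X_i,V_i)$, so \eqref{eq:cond} gives $\bar\Gamma_i=\E[\bar\Gamma_i-\Gamma_i\mid X_i,V_i]$. Consequently $\E|\Gamma_i|\le2\,\E|\Gamma_i-\bar\Gamma_i|$.

Both $\xi_{(a+k)}$ and $\xi_{(a)}+k$ lie within $e=\lceil\Delta\rceil$ of $a+k$. Since $Q$ is nondecreasing and rises by $3$ in total,
\[
 \sum_{a=1}^n\bigl|Y_{a+k}-Q(\xi_{(a)}+k)\bigr|
 \le\sum_{j\in\mathbb Z}\bigl[Q(j+e)-Q(j-e)\bigr]=6e .
\]
The same bound holds with $-k$ in place of $k$. By \eqref{eq:Delta}, $\E[6e]\le30\sqrt n$. Jensen's inequality now gives
\begin{equation}\label{eq:small}
 \E\,\frac1n\sum_{a=1}^n|G_a(Y)|\le4\bar f\,\omega\bigl(30/\sqrt n\bigr).
\end{equation}

\emph{Step 4: Part (i).}
Every chain has length $p\le1/\alpha+1$. For each of these finitely many $p$, the map $G^{(p)}$ is continuous on the compact set of ranked $p$-tuples and vanishes only at $z^p$. So for each $\varepsilon>0$ there is a constant $K_\varepsilon$, depending also on $f$, $c$ and $\alpha$, such that
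\begin{equation}\label{eq:stable}
 \|y-z^p\|_1\le\varepsilon+K_\varepsilon\|G^{(p)}(y)\|_1
\end{equation}
for all such $p$ and all ranked $y\in[0,1]^p$. Sum this over the $k\le n$ chains of $Y$ and apply \eqref{eq:small}:
\[
 \E W\le\varepsilon+4K_\varepsilon\bar f\,\omega\bigl(30/\sqrt n\bigr).
\]
Let $\varepsilon_n$ be the infimum of the right side over $\varepsilon>0$. Then $\varepsilon_n\to0$.

\emph{Step 5: Part (ii).}
Now $\omega$ is linear, so it is enough to prove \eqref{eq:stable} with $\varepsilon=0$. Suppose that this fails for some $p$, and write $z=z^p$. Then there is a sequence of ranked tuples $y\ne z$ with $\|G^{(p)}(y)\|_1/\delta\to0$, where $\delta=\|y-z\|_\infty$. As $z$ is the only zero, $y\to z$.

Along a subsequence, $(y-z)/\delta$ converges to some $v$ with $\|v\|_\infty=1$. Reflecting the ideology space if necessary, assume that $\max_av_a=1$, and let $a$ be the highest index with $v_a=1$. Then eventually $y_a>z_a$, and
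\[
 R_a(y)=R_a(z)-\kappa\delta+o(\delta),\qquad L_a(y)\ge L_a(z)-o(\delta).
\]
Here $\kappa=(1-v_{a+1})/2>0$ if $a<p$, and $\kappa=1$ if $a=p$. Apply \eqref{eq:compare} to $z$ and $y$. Since $G^{(p)}_a(z)=0$ and $\theta\to1$,
\[
 \limsup\frac{G^{(p)}_a(y)}{\delta}\le-\kappa\,f\bigl(z_a+R_a(z)\bigr)\,c'\bigl(R_a(z)\bigr).
\]
The points of $z$ are distinct and interior, so $0<R_a(z)<1$. The right side is therefore strictly negative, a contradiction.

\emph{Step 6: Part (iii).}
The map $\sigma\mapsto\int\Phi\,d\sigma^{\otimes n}$ is weakly continuous, so it has a minimizer $\sigma$ among probability measures on $[0,1]$. Its derivative toward the point mass at $x$ is
\[
 n\bigl[\E\Phi(x,X_2,\dots,X_n)-\E\Phi(X_1,\dots,X_n)\bigr]\ge0 .
\]
Because $-\Phi$ is a potential, $(\sigma,\dots,\sigma)$ is an equilibrium.

Let $B_u$ be the number of realized platforms in $[0,u]$. It is binomial with $n$ trials. The profile $y^*$ has $n/2$ politicians at each of $z^2_1$ and $z^2_2$, so
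\[
 nW=\int_0^1\bigl|B_u-\#\{a:y^*_a\le u\}\bigr|\,du
 \ge\int_{z^2_1}^{z^2_2}\bigl|B_u-\tfrac n2\bigr|\,du .
\]
For an integer $j\in[n/4,3n/4]$, Stirling's bounds give
\[
 \Pr(B_u=j)\le\binom nj\Bigl(\frac jn\Bigr)^j\Bigl(1-\frac jn\Bigr)^{n-j}
 \le\sqrt{\frac{n}{2\pi j(n-j)}}\le\frac1{\sqrt n}.
\]
At most $\sqrt n/4+1$ integers lie within $\sqrt n/8$ of $n/2$. For $n\ge16$, their total probability is at most $\tfrac12$. Hence $\E|B_u-n/2|\ge\sqrt n/16$, which proves (iii).
\end{proof}

\section{Proofs of Propositions \ref{prop:necessary} and \ref{prop:coord}.}
\label{app:props}

\begin{proof}[Proof of Proposition \ref{prop:necessary}]
Choose $I$ on which $(\log f)''>0$ and $f'\ne0$. After conditioning, rescaling and possibly reflecting, we may assume that $f>0$, $f'<0$ and $(\log f)''>0$ on $[0,1]$. Since $k-r\ge1$, Theorem~\ref{thm:pure}(i) shows that it suffices to find a cost with two different $m$-point optima.

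For a ranked $z\in[0,1]^m$, let $H_t(z)$ be the mass of benefactors within distance $t$ of some $z_j$. Then $D(z)=\int(1-H_t(z))\,dc(t)$. Put $L_1=z_1$ and $L_j=(z_j-z_{j-1})/2$ for $j\ge2$. Define
\[
 t_0=\frac1{4m},\qquad t_1=\frac1{2m},\qquad
 J_\lambda=(1-\lambda)H_{t_0}+\lambda H_{t_1}\quad(0\le\lambda\le1).
\]
The intervals of radius $t_0$ around a maximizer of $J_0$ must tile $[0,\tfrac12]$, so it has $L_m=t_0$. The intervals of radius $t_1$ around a maximizer of $J_1$ must tile $[0,1]$, so it has $L_m=t_1$.

We claim that for $0<\lambda<1$ no maximizer $z$ has $t_0<L_m<t_1$. First, $L_j\le t_1$ for all $j$. Otherwise a small leftward move of $z_j$ would, at both radii, cover more new mass on the left than it loses on the right. If $t_0<L_m<t_1$, it follows that $z_m+t_1<1$. For values $x$ of the last coordinate near $z_m$, we then have
\[
 \frac{\partial J_\lambda}{\partial x}=f(x+t_1)\bigl[\lambda-(1-\lambda)\rho(x)\bigr],
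\]
where
\[
 \rho(x)=\frac{f(x+t_0)}{f(x+t_1)}\left[\frac{f(x-t_0)}{f(x+t_0)}-1\right].
\]
Both factors of $\rho$ are positive, and both are strictly decreasing by strict log-convexity. So $\lambda-(1-\lambda)\rho(x)$ is strictly increasing, and $z_m$ is not a local maximum. This proves the claim.

For small $\eta>0$, let $c_{\lambda,\eta}$ be the continuous, strictly increasing cost that vanishes at $0$ and has derivative
\[
 \eta+\frac{1-\lambda}{\eta}\one_{[t_0,t_0+\eta]}+\frac{\lambda}{\eta}\one_{[t_1,t_1+\eta]}
\]
almost everywhere. As $\eta\to0$, the corresponding $D$ converges to $1-J_\lambda$, uniformly in $(\lambda,z)$. Let $\bar t=(t_0+t_1)/2$. The continuous function $\max J_\lambda-J_\lambda(z)$ is positive, and hence bounded away from zero, on the compact set
\[
 \{L_m=\bar t\}\cup\{\lambda=0,\ L_m\ge\bar t\}\cup\{\lambda=1,\ L_m\le\bar t\}.
\]
Fix $\eta$ so small that no pair $(\lambda,z)$ in this set has $z$ optimal for $c_{\lambda,\eta}$.

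If the optimum were unique for every $\lambda$, it would be continuous in $\lambda$ by the maximum theorem. Then $L_m$ would start below $\bar t$ and end above it without ever equaling it, which is impossible. So some $c_{\lambda,\eta}$ has two optima.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:coord}]
(i) Suppose that a group containing $i$ moves to $x$. For $b\in(x-t,x+t)$, every other member is then counted in $N_{-i}(b,t)$. By \eqref{eq:U}, politician $i$ earns at most what she would earn by moving to $x$ alone. That is at most her equilibrium payoff.

(ii) Here $n=2k$, and the chains are the pairs $(y_s,y_{s+k})$. For each $b$, choose $k$ nearest politicians with one from each pair. The other member of each pair earns nothing and has a cost at least equal to the wage. Hence $\sum_iU_i\le\sum_{s=1}^kP(y_s,y_{s+k})$, where
\[
 P(u,v)=\int_0^1\bigl|c(|u-b|)-c(|v-b|)\bigr|\,db .
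\]
Equality holds when all pairs coincide. With $C(t)=\int_0^tc(s)\,ds$ and $u\le v$,
\[
 P(u,v)=C(v)-C(u)+C(1-u)-C(1-v)-4C\bigl(\tfrac{v-u}2\bigr).
\]
By convexity,
\[
 \frac{\partial P}{\partial v}=c(v)+c(1-v)-2c\bigl(\tfrac{v-u}2\bigr)
 \ge2c\bigl(\tfrac12\bigr)-2c\bigl(\tfrac{v-u}2\bigr).
\]
This is positive unless $(u,v)=(0,1)$. Likewise $\partial P/\partial u<0$ away from that point. So $(0,1)$ is the only maximizer of $P$, and the sum of payoffs is largest exactly when every pair equals $(0,1)$.
\end{proof}

\section*{Declaration of Generative AI use}
This paper, including its proofs, was written by an AI language model.

\end{document}
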